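# A Midpoint Proof of the Error Bound for Smoothing Estimation in Censored Quantile Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give an elementary proof of the non-asymptotic error bound of Wang et al. (2025) for convolution-smoothed quantile regression with independent right censoring. The setting is theirs: subexponential covariates, a Lipschitz error density bounded below at the quantile, and bounded inverse-probability weights. We estimate the objective function at one fixed point at a time, and then locate its minimizers by midpoint convexity and a comparison of volumes. No symmetrization, contraction, covering net or peeling is used. The result is an explicit bound in which the error of the estimated weights is a separate term. When the censoring parameter is estimated at the root-$n$ rate, as the original proof also requires, it gives the published bound without its iterated logarithm. An example shows that some condition on this estimator is necessary.

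**Keywords:** censored quantile regression; smoothing estimation; convexity; non-asymptotic bound

**MSC:** 62N01; 62N02

## 1. Introduction

Quantile regression [1] describes a conditional quantile of a response $y$ as a linear function of covariates $x\in\mathbb R^p$. At a level $\tau\in(0,1)$, the model is

$$y=x^T\beta^*+\varepsilon,\qquad \mathbb P(\varepsilon\le 0\mid x)=\tau. \tag{1}$$

Fernandes et al. [2] smoothed the quantile loss by convolution, which preserves its convexity. He et al. [3] showed that the resulting estimator has error of order $\sqrt{p/n}+h^2$, up to an iterated logarithm, when the dimension grows and the window width $h$ is suitably chosen.

For right-censored responses, He et al. [4] smoothed a sequence of estimating equations. Wang et al. [5] instead weighted the smoothed loss by inverse probabilities of being uncensored. Their main result, Theorem 1 of [5], bounds the estimation error, and its proof follows [3]. The supremum of an empirical process is controlled by symmetrization, the contraction inequality and a net on the sphere. The estimator is first confined to a ball of radius of order $h$, and the rate is then extracted by peeling.

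Shorter routes to bounds of this kind are known. Van de Geer [6] replaced peeling by convexity, but retained symmetrization, contraction and a concentration theorem for suprema. Chinot et al. [7] treated minimizers of convex Lipschitz losses through Gaussian widths, for sub-Gaussian designs. In fixed dimension, the convexity arguments of Pollard [8] and Hjort and Pollard [9] reduce the problem to pointwise convergence. That reduction is asymptotic and does not track the dimension or the confidence level.

This paper gives a finite-sample form of the pointwise approach. Its contributions are the following. (1) We show that pointwise deviation bounds locate the minimizers of a random convex function, at the price of a factor $9^p$ in probability. The error bound then needs only one Taylor expansion and one scalar exponential moment. (2) We carry the estimated weights through the proof. Under the conditions of [5], including the bounded weights and root-$n$ censoring estimator used in its proof, this yields its Theorem 1.

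The pointwise strategy comes from [8,9]. Shrinking a set toward a point and comparing volumes is a familiar device in convex optimization, used for example by Blum and Kalai [10]. We have not seen the two combined as in Lemma A1 below.

Section 2 states the assumptions and theorems. Sections 3 and 4 contain the discussion and conclusions. All proofs are in Appendix A, and the example is in Appendix B.

## 2. Methods

Let $(x_i,y_i,c_i)$, $i=1,\dots,n$, be independent copies of $(x,y,c)$, where $(x,y)$ follows (1). The censoring variable $c$ is independent of $(x,y)$ and has a continuous distribution function $G$, so that $\mathbb P(c\ge y\mid x,y)=1-G(y)$, as used in [5]. We observe $x_i$, $z_i=\min(y_i,c_i)$ and $\delta_i=\mathbb I(y_i\le c_i)$. Given an estimator $\hat G$, the true and estimated weights are

$$w_i=\frac{\delta_i}{1-G(z_i)},\qquad \hat w_i=\frac{\delta_i}{1-\hat G(z_i)},$$

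both being zero when $\delta_i=0$. Let $\rho_\tau(u)=u\{\tau-\mathbb I(u<0)\}$. For a kernel $K$ and a window width $h>0$, the smoothing estimator $\hat\beta_h$ is any minimizer of

$$Q_h(\beta)=\frac1n\sum_{i=1}^n\hat w_i\,\ell_h(z_i-x_i^T\beta),\qquad \ell_h(u)=\int\rho_\tau(u+hv)K(v)\,dv. \tag{2}$$

Write $\Sigma=\mathbb E(xx^T)$, $\|b\|_\Sigma=(b^T\Sigma b)^{1/2}$ and $m_3=\sup_{\|b\|_\Sigma=1}\mathbb E|x^Tb|^3$. We use the following assumptions.

**A1.** The kernel $K$ is a symmetric probability density with $\kappa_2=\int v^2K(v)\,dv<\infty$.

**A2.** Almost surely, the conditional density $f_{\varepsilon|x}$ is $L$-Lipschitz and $f_{\varepsilon|x}(0)\ge\underline f>0$.

**A3.** (i) Almost surely, $1-G(y)\ge 1/C_0$.

(ii) We have $G=G(\cdot\,;\theta_0)$ and $\hat G=G(\cdot\,;\hat\theta_n)$ for a family of distribution functions with a $d$-dimensional parameter. On a ball around $\theta_0$, the family is differentiable in $\theta$, with $|\partial G(u;\theta)/\partial\theta_j|\le M_j(u)<\infty$ and $\mathbb EM_j^2(z)\le C_1$ for $j=1,\dots,d$.

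**A4.** The matrix $\Sigma$ is positive definite, and $\mathbb P(|x^Tb|\ge v_0u)\le e^{-u}$ whenever $\|b\|_\Sigma=1$ and $u\ge0$.

**Remark 1.** *Condition A3(i) defines the constant $C_0$ in Theorem 1 of [5]. It appears in the proof of Lemma A2 of [5] as $1/\{1-G(z)\}\le C_0$, where it is regarded as part of A3. The two forms are equivalent: if $u_0$ is the largest solution of $1-G(u)=1/C_0$, then $\mathbb P(z>u_0)=\mathbb P(y>u_0)/C_0$.*

The first theorem allows $\hat G$ to depend on the sample in any way. Fix a non-random measurable function $g:\mathbb R\to[0,1]$ and a number $\eta\ge\{\mathbb Eg^2(y)\}^{1/2}$, and define the event

$$\mathcal E=\{\,|\hat w_i-w_i|\le w_i\,g(y_i)\ \text{ for all } i\,\}.$$

If $G$ is known, we may take $g=0$ and $\eta=0$, and then $\mathbb P(\mathcal E)=1$.

**Theorem 1** (Error bound with general weights)**.** *Assume **A1**, **A2**, **A3**(i) and **A4**. For $t,h>0$, put*

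$$\Delta=6v_0\sqrt{\frac{C_0(3p+t)}{n}}+\frac12L\kappa_2h^2+\eta,$$

*and suppose that $216\,Lm_3\Delta\le\underline f^2$. Then, with probability at least $\mathbb P(\mathcal E)-e^{-t}$, the function $Q_h$ has a minimizer, and every minimizer satisfies*

$$\|\hat\beta_h-\beta^*\|_\Sigma\le 60\,\Delta/\underline f. \tag{3}$$

The second theorem specializes this to a parametric censoring model. Part (b) is the bound of [5]. Put $v_0^*=C_0v_0$ and $P_d=\mathbb P(\delta=1)$.

**Theorem 2** (Error bound with parametric weights)**.** *Assume **A1**–**A4**.*

*(a) There is $\rho_0>0$, depending only on $C_0$ and the censoring model, with the following property. For $0\le\rho\le\rho_0$, Theorem 1 applies with*

$$\eta=2C_0^{3/2}\sqrt{dC_1}\,\rho\qquad\text{and}\qquad \mathbb P(\mathcal E)\ge\mathbb P(\|\hat\theta_n-\theta_0\|_2\le\rho).$$

*(b) Let $t>0$, and let $A\ge0$ be such that*

$$\mathbb P\Big\{\|\hat\theta_n-\theta_0\|_2>A\sqrt{(p+t)/n}\Big\}\le e^{-t}. \tag{4}$$

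*There are positive constants $\alpha_1,\alpha_2$, depending only on $A,C_0,C_1,d,\rho_0,L,\kappa_2$, such that if*

$$\alpha_1\,\underline f^{-1}m_3^{1/2}v_0^*\sqrt{P_d(p+t)/n}\ \le\ h\ \le\ \alpha_2\,\underline f\,m_3^{-1/2}, \tag{5}$$

*then, with $R=60(11+3AC_0\sqrt{dC_1})$,*

$$\mathbb P\left\{\|\hat\beta_h-\beta^*\|_\Sigma\le\frac R{\underline f}\left[v_0^*\sqrt{\frac{p+t}{n}}+L\kappa_2h^2\right]\right\}\ge1-2e^{-t}. \tag{6}$$

**Remark 2.** *Condition (4) is not among the printed hypotheses of [5], but a root-$n$ rate is used in its proof. The proof of Lemma A1 there asserts that the maximum likelihood estimator has error $O(n^{-1/2})$, and the weights are afterwards handled as if known. If this rate is a sure bound or has a sub-Gaussian tail, then (4) holds with one $A$ for all $t$. If it means $O_{\mathbb P}(n^{-1/2})$, then (4) holds with $A$ depending on $t$ but not on $n$. For known $G$, take $A=0$.*

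*Some condition on $\hat\theta_n$ is unavoidable. Appendix B gives a model that satisfies all the printed hypotheses of [5], in which $\hat\beta_h$ with maximum likelihood weights is inconsistent.*

**Remark 3.** *The statement in [5] differs from (5) and (6) in two further details.*

*First, it adds $\log\log(h^{-1}\vee1)$ to $p+t$ in (6). For $h\le1/e$ this term is non-negative, so (6) is stronger. For $h>1/e$ it is negative or undefined. In that case (5) bounds the first term of (6) by a constant times $h^2$, so that term can be dropped by enlarging $R$.*

*Second, [5] writes (5) with the observed proportion $n^{-1}\sum_i\delta_i$ in place of $P_d$. If that version holds almost surely, squaring and taking expectations gives (5). If it holds for a sample whose observed proportion is at least $P_d/2$, it gives (5) with $\alpha_1/\sqrt2$ in place of $\alpha_1$.*

## 3. Discussion

To confine the minimizers of a convex function to a ball, one needs a lower bound at every point of the boundary sphere. The proofs in [3,5,6] obtain it from a uniform bound on the sampling error, and most of their machinery serves that purpose.

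Here the sampling error is allowed to be large on a set of small volume. For any point $m$ of the sphere, there is a point $b$ near the center such that both $b$ and $(b+m)/2$ avoid this set. The values at these two points bound the value at $m$ from below. By Fubini's theorem, the expected volume of the exceptional set is an integral of pointwise probabilities, so no supremum of a random process has to be estimated.

The argument works at a single radius and does not use the minimizer of the smoothed population loss. Theorem 1 therefore has no iterated logarithm and no lower limit on $h$. Working at a single radius is already the idea of [6]. The further simplification is the removal of the empirical process tools.

The proof of Theorem 1 uses the true weights only through $0\le w\le C_0$ and $\mathbb E(w\mid x,y)=1$. Taking $z_i=y_i$ and $\hat w_i=w_i=1$, it also covers the uncensored estimator of [3].

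There are some limitations. The constants are not optimized. The factor $9^p$ involves the full dimension, so the method does not cover sparse models with $p>n$. Condition A3(i), inherited from [5], forces the response to be bounded above. We do not treat the Bahadur representation or the Berry–Esseen bound of [5].

## 4. Conclusions

The error bound for smoothed censored quantile regression follows from convexity and a calculation at a single point.

1. Pointwise deviation bounds and a comparison of volumes replace symmetrization, contraction, nets and peeling.
2. Under A1–A4 and the rate condition (4), the bound of [5] holds without the iterated logarithm.
3. The effect of estimating the censoring distribution is an explicit term, and the hypothesis on that estimator cannot simply be omitted.

## Appendix A

We first record some consequences of the assumptions. By A1, $\ell_h$ is convex and 1-Lipschitz. For integers $k\ge1$, A3(i) and integration of the tail bound in A4 give

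$$\mathbb E(w^k\mid x,y)=\{1-G(y)\}^{1-k}\le C_0^{k-1},\qquad \mathbb E|x^Tb|^k\le k!\,(v_0\|b\|_\Sigma)^k. \tag{7}$$

We also have

$$2v_0^2\ge1,\qquad m_3\ge1,\qquad \underline f^2\le f_{\varepsilon|x}(0)^2\le L. \tag{8}$$

These follow, in turn, from (7) with $k=2$, from Jensen's inequality, and from $1\ge\int(f_{\varepsilon|x}(0)-L|u|)_+\,du=f_{\varepsilon|x}(0)^2/L$.

Theorem 1 rests on two lemmas. The first concerns an arbitrary random convex function.

**Lemma A1.** *Let $\|\cdot\|$ be a norm on $\mathbb R^p$ and let $r>0$. Let $F$ be a jointly measurable random function on $\mathbb R^p$ that is finite and convex on an event $\mathcal E$. Suppose that*

$$\mathbb P\big\{\mathcal E,\ \big|F(b)-\|b\|^2\big|>r^2\big\}\le q\qquad\text{for each fixed } b \text{ with } \|b\|\le3r.$$

*Then, with probability at least $\mathbb P(\mathcal E)-9^pq$, the function $F$ attains its minimum, and all its minimizers have norm less than $5r$.*

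**Proof of Lemma A1.** Normalize Lebesgue measure so that the ball of radius $r$ has volume one, and let

$$N=\big\{b:\ \|b\|\le3r,\ \big|F(b)-\|b\|^2\big|>r^2\big\}.$$

Fubini's theorem gives $\mathbb E\{\mathbb I_{\mathcal E}\operatorname{vol}(N)\}\le3^pq$. By Markov's inequality and $1+2^p\le3^p$, with probability at least $\mathbb P(\mathcal E)-9^pq$ the event $\mathcal E$ occurs and $(1+2^p)\operatorname{vol}(N)<1$. Fix such an outcome.

Let $\|m\|=5r$. The sets $N$ and $2N-m$ have total volume less than one, so some $b$ with $\|b\|\le r$ lies in neither. The midpoint $b'=(b+m)/2$ is then outside $N$, and $2r\le\|b'\|\le3r$. Hence $F(b)\le2r^2$ and $F(b')\ge3r^2$, and convexity gives

$$F(m)\ge2F(b')-F(b)\ge4r^2.$$

Thus $F\ge4r^2$ on the whole sphere of radius $5r$, while $F\le2r^2$ at a point inside it. By convexity along rays from that point, $F\ge4r^2$ outside the sphere as well. Since $F$ is continuous, it attains its minimum, and does so only inside the sphere. □

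The second lemma estimates the objective at one point. Define

$$D(b)=Q_h(\beta^*+b)-Q_h(\beta^*),\qquad J=\mathbb E\{f_{\varepsilon|x}(0)\,xx^T\}.$$

**Lemma A2.** *Assume **A1**, **A2**, **A3**(i) and **A4**, and let $\mathcal E$ and $\eta$ be as in Section 2. Fix $b\in\mathbb R^p$ and put $s=\|b\|_\Sigma$. If $u>0$ and $\gamma=\sqrt{C_0u/n}\le1/2$, then*

$$\mathbb P\Big\{\mathcal E,\ \big|D(b)-\tfrac12b^TJb\big|>\big(6v_0\gamma+\tfrac12L\kappa_2h^2+\eta\big)s+\tfrac16Lm_3s^3\Big\}\le2e^{-u}.$$

**Proof of Lemma A2.** We may assume $b\ne0$. Put $\xi_i=\ell_h(\varepsilon_i-x_i^Tb)-\ell_h(\varepsilon_i)$, so that $|\xi_i|\le|x_i^Tb|$. Since $z_i=y_i$ when $\delta_i=1$, we have $D(b)=n^{-1}\sum_i\hat w_i\xi_i$.

We begin with the mean of $\xi$. The identity $\rho_\tau(v-a)-\rho_\tau(v)=\int_0^a\{\mathbb I(v\le\zeta)-\tau\}\,d\zeta$, a form of Knight's identity [11], gives

$$\mathbb E(\xi\mid x)=\int_0^{x^Tb}\!\!\int\{F_{\varepsilon|x}(\zeta-hv)-\tau\}K(v)\,dv\,d\zeta,$$

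where $F_{\varepsilon|x}$ is the conditional distribution function. By (1) and A2, the expression in braces differs from $f_{\varepsilon|x}(0)(\zeta-hv)$ by at most $L(\zeta-hv)^2/2$. As $K$ has mean zero, the inner integral differs from $f_{\varepsilon|x}(0)\zeta$ by at most $L(\zeta^2+\kappa_2h^2)/2$. Integrating over $\zeta$ and then over $x$, we obtain

$$\big|\mathbb E\xi-\tfrac12b^TJb\big|\le\tfrac12L\kappa_2h^2s+\tfrac16Lm_3s^3. \tag{9}$$

For the fluctuation, fix a sign $\sigma\in\{-1,1\}$ and define the independent, identically distributed variables

$$Z_i=\frac{w_i\{\sigma\xi_i+g(y_i)|\xi_i|\}}{2v_0s},$$

with average $\bar Z$. The definition of $\mathcal E$, the identity $\mathbb E(w\mid x,y)=1$ and the Cauchy–Schwarz inequality give

$$\sigma D(b)\le2v_0s\,\bar Z\ \text{ on }\mathcal E,\qquad 2v_0s\,\mathbb EZ\le\sigma\,\mathbb E\xi+\eta s. \tag{10}$$

Since $|Z|\le w|x^Tb|/(v_0s)$, (7) yields $\mathbb E|Z|^k\le k!\,C_0^{k-1}$. We now make Bernstein's calculation with $\lambda=\gamma/C_0$:

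$$\mathbb Ee^{\lambda Z}\le1+\lambda\,\mathbb EZ+\lambda\sum_{k\ge2}\gamma^{k-1}\le\exp\{\lambda(\mathbb EZ+2\gamma)\}.$$

Markov's inequality gives $\mathbb P(\bar Z>\mathbb EZ+3\gamma)\le e^{-n\lambda\gamma}=e^{-u}$. By (10),

$$\mathbb P\big\{\mathcal E,\ \sigma\big(D(b)-\mathbb E\xi\big)>(6v_0\gamma+\eta)s\big\}\le e^{-u}.$$

Adding the bounds for the two signs and using (9) proves the lemma. □

**Proof of Theorem 1.** Take $u=3p+t$. By (8), the hypothesis gives $6v_0\gamma\le\Delta\le1/216$, and hence $\gamma\le1/2$. Set

$$F=2D/\underline f,\qquad \|b\|^2=b^TJb/\underline f,\qquad r=12\Delta/\underline f.$$

By A2, $\|b\|\ge\|b\|_\Sigma$. On $\mathcal E$ we have $0\le\hat w_i\le2w_i$, so $F$ is finite and convex.

Fix $b$ with $\|b\|\le3r$. By Lemma A2, on $\mathcal E$ and outside an event of probability at most $q=2e^{-3p-t}$,

$$\big|F(b)-\|b\|^2\big|\le\frac{6\Delta r+9Lm_3r^3}{\underline f}=r^2\Big(\frac12+\frac{108\,Lm_3\Delta}{\underline f^2}\Big)\le r^2.$$

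Since $18<e^3$, we have $9^pq\le e^{-t}$. Lemma A1 now shows that, with probability at least $\mathbb P(\mathcal E)-e^{-t}$, minimizers exist and satisfy $\|\hat\beta_h-\beta^*\|_\Sigma<5r=60\Delta/\underline f$. □

**Proof of Theorem 2.** (a) Put $M=(\sum_jM_j^2)^{1/2}$. The mean value theorem gives $|G(u;\theta)-G(u)|\le M(u)\|\theta-\theta_0\|_2$ near $\theta_0$. Pointwise convergence of distribution functions to a continuous distribution function is uniform (Pólya's theorem). We may therefore choose $\rho_0$, at most the radius of the ball in A3(ii), such that

$$\sup_u|G(u;\theta)-G(u)|\le\frac1{2C_0}\qquad\text{whenever }\|\theta-\theta_0\|_2\le\rho_0.$$

If $\|\hat\theta_n-\theta_0\|_2\le\rho\le\rho_0$ and $\delta_i=1$, then $1-\hat G(y_i)\ge1/(2C_0)$, and so

$$\Big|\frac{\hat w_i}{w_i}-1\Big|=\frac{|\hat G(y_i)-G(y_i)|}{1-\hat G(y_i)}\le g(y_i),\qquad\text{where } g=\min\{1,\,2C_0\rho M\}.$$

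Finally, $\mathbb EM^2(y)=\mathbb E\{wM^2(z)\}\le C_0dC_1$, which gives the stated value of $\eta$.

(b) Put $\rho=A\sqrt{(p+t)/n}$ and $S=v_0\sqrt{C_0(p+t)/n}$. By (8), $\rho\le\sqrt{C_0}\,\rho\le\sqrt2AS$. With $\eta$ as in (a), it follows that

$$\Delta\le\frac R{60}\,S+\frac12L\kappa_2h^2. \tag{11}$$

Since $P_d=\mathbb E\{1-G(y)\}\ge1/C_0$, condition (5) implies

$$S\le\frac{\alpha_2}{\alpha_1}\cdot\frac{\underline f^2}{m_3}\le\frac{\alpha_2L}{\alpha_1},\qquad h^2\le\alpha_2^2\,\frac{\underline f^2}{m_3}.$$

Take $\alpha_2=1/(15L\sqrt{\kappa_2})$, and then take $\alpha_1$ large enough that $\rho\le\rho_0$ and each term on the right of (11) is at most $\underline f^2/(432Lm_3)$. Theorem 1 now applies, and $\mathbb P(\mathcal E)\ge1-e^{-t}$ by (a) and (4). Since $S\le v_0^*\sqrt{(p+t)/n}$, inequalities (3) and (11) give (6). □

## Appendix B

This appendix justifies the last claim of Remark 2 and is not used in the proofs above. It adapts Ferguson's example of an inconsistent maximum likelihood estimator [12].

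**The model.** Take $p=1$, $\tau=1/2$, $\beta^*=1$ and the Gaussian kernel. Let $x$ be uniform on $[-1,1]$. Let $\varepsilon$ be independent of $x$, with density $(1-|u|)_+$ and distribution function $T$. Then A1, A2 and A4 hold with $L=\underline f=1$ and $v_0=\sqrt3$, and $|y|\le2$.

Let $U$ be the uniform distribution function on $[1,3]$, and define

$$G_a(u)=(1-a)U(u)+a\,T\big((u-1-a)e^{1/a^2}\big),\qquad 0<a\le1/2.$$

The true value $a_0\in(0,1/2)$ is chosen below. We have $1-G_a\ge1/4$ on $(-\infty,2]$, and $|\partial G_a/\partial a|\le k(a):=1+ae^{1/a^2}+2a^{-2}$. In the parameter $\theta=\int_a^{1/2}k(v)\,dv$, A3 therefore holds with $C_0=4$ and $M_1=1$. Since $y$ has positive density on $(-2,2)$, the largest observation is uncensored with positive conditional probability, as [5] also requires.

**The censoring estimator.** The likelihood is

$$\prod_{\delta_i=0}G_a'(z_i)\prod_{\delta_i=1}\{1-G_a(z_i)\}.$$

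Almost surely it is continuous in $a$, its limit as $a\to0$ is at most one, and each factor is at least $1/4$. For fixed $\alpha>0$, it is at most $(1+e^{1/\alpha^2})^n$ on $a\ge\alpha$.

The censored observations have a sub-density bounded below on $(1,3/2)$. With probability tending to one, some censored observation therefore equals $1+a_n$ with $0<a_n\le n^{-2/3}$. The likelihood at $a_n$ is then at least

$$4^{-n}a_ne^{1/a_n^2}\ge4^{-n}\exp(n^{4/3}/2).$$

Hence, with probability tending to one, a maximizer $\hat a$ exists and every maximizer is less than $\alpha$. It follows that $\sup_u|\hat G(u)-U(u)|\le\hat a\to0$ in probability.

**The regression estimator.** Take $t=1$ and $h=n^{-1/4}$. Then (5) holds for large $n$, whatever its constants. For each fixed $\beta$, Chebyshev's inequality and dominated convergence show that $Q_h'(\beta)$ converges in probability to

$$\Psi(\beta)=\mathbb E\Big[\frac{1-G_{a_0}(y)}{1-U(y)}\big\{\mathbb I(y<\beta x)-\tfrac12\big\}x\Big],$$

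which is continuous in $\beta$. Note that $\mathbb E(x\operatorname{sgn}\varepsilon)=0$, and that $y>1$ forces $x>0$ and $\varepsilon>0$. Consequently,

$$\lim_{a_0\to0}\frac{\Psi(1)}{a_0}=-\tfrac12\mathbb E\{x\operatorname{sgn}(\varepsilon)\,\mathbb I(y\le1)\}=\tfrac12\mathbb E\{x\,\mathbb I(y>1)\}>0.$$

Fix $a_0$ with $\Psi(1)>0$, and then $\beta_1<1$ with $\Psi(\beta_1)>0$. By convexity, with probability tending to one, every minimizer of $Q_h$ is less than $\beta_1$. The bound printed in [5] would instead place $\hat\beta_h$ within $o(1)$ of $1$ with probability at least $1-2/e>0$. It therefore fails in this model for every constant $R$.

## References

1. Koenker, R.; Bassett, G. Regression quantiles. *Econometrica* **1978**, *46*, 33–50.
2. Fernandes, M.; Guerre, E.; Horta, E. Smoothing quantile regressions. *J. Bus. Econ. Stat.* **2021**, *39*, 338–357.
3. He, X.; Pan, X.; Tan, K.M.; Zhou, W.X. Smoothed quantile regression with large-scale inference. *J. Econom.* **2023**, *232*, 367–388.
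4. He, X.; Pan, X.; Tan, K.M.; Zhou, W.X. Scalable estimation and inference for censored quantile regression process. *Ann. Stat.* **2022**, *50*, 2899–2924.
5. Wang, M.; Ma, X.; Wang, X.; Wang, J.; Zhou, X.; Gao, Q. Smoothing estimation of parameters in censored quantile linear regression model. *Mathematics* **2025**, *13*, 192.
6. van de Geer, S.A. On non-asymptotic bounds for estimation in generalized linear models with highly correlated design. *IMS Lecture Notes Monogr. Ser.* **2007**, *55*, 121–134.
7. Chinot, G.; Lecué, G.; Lerasle, M. Robust statistical learning with Lipschitz and convex loss functions. *arXiv* **2018**, arXiv:1810.01090.
8. Pollard, D. Asymptotics for least absolute deviation regression estimators. *Econom. Theory* **1991**, *7*, 186–199.
9. Hjort, N.L.; Pollard, D. Asymptotics for minimisers of convex processes. *arXiv* **2011**, arXiv:1107.3806.
10. Blum, A.; Kalai, A. Universal portfolios with and without transaction costs. *Mach. Learn.* **1999**, *35*, 193–205.
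11. Knight, K. Limiting distributions for $L_1$ regression estimators under general conditions. *Ann. Stat.* **1998**, *26*, 755–770.
12. Ferguson, T.S. An inconsistent maximum likelihood estimate. *J. Am. Stat. Assoc.* **1982**, *77*, 831–834.
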